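# The price of one negation per term: optimal hardness of learning and minimizing Horn formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study DNF formulas with at most one negated variable per term, the complements of Horn formulas. For a target with $k$ terms and $n$ variables, the algorithm of Angluin, Frazier and Pitt yields a hypothesis with up to $k\cdot\min(k,n)$ terms. We prove that, unless P = NP, no polynomial time learner with membership and Horn equivalence queries achieves $k^{2-\varepsilon}$ or $kn^{1-\varepsilon}$ terms. This follows from our main theorem: it is NP-hard to tell whether a Horn formula can be written with $n^{1+\varepsilon}$ clauses or needs $n^{2-\varepsilon}$. Horn minimization is therefore hard to approximate within $n^{1-\varepsilon}$. The exponent is optimal, and the best previous factor was $2^{\log^{1-o(1)}n}$. We obtain the same optimal exponent for minimum keys, minimum satisfying assignments of monotone circuits, and target set selection. The proofs are elementary and do not use the PCP theorem.

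## 1 Introduction

Monotone DNF formulas are a basic example of a class that is learnable with queries. A monotone target with $k$ terms can be identified in polynomial time from membership and equivalence queries, and the formula obtained has at most $k$ terms [Ang88].

Castro, Guijarro and Lavín [CGL96] asked how far from monotonicity one can move before learning becomes infeasible. They measured the distance by the number $j$ of negations in a term, and called the resulting class $(k,j)$-DNF. For constant $k$ and $j$, they showed that membership queries suffice to find a $(k,j)$-DNF for the target in polynomial time. They also showed that these queries do not suffice when $k$ grows, even for $j=0$. We take up their question for unbounded $k$, with equivalence queries added, and determine the cost of the first negation.

A $(k,1)$-DNF is the complement of a Horn formula with $k$ clauses. Angluin, Frazier and Pitt [AFP92] learn this class in polynomial time, but their hypothesis may be larger than the target by a factor $\min(k,n)$. Reducing this factor is the same task as approximating *Horn minimization*, which asks for a shortest formula equivalent to a given Horn formula. That problem has also been studied for functional dependencies [Mai80], directed hypergraphs [ADS86] and knowledge bases [HK93].

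Horn minimization is NP-hard [ADS86], and Hammer and Kogan [HK93] approximate it within a factor of about $n$. Bhattacharya, DasGupta, Mubayi and Turán [BDMT10] excluded the factor $2^{\log^{1-\varepsilon}n}$ unless NP has quasipolynomial time algorithms. Boros and Gruber [BG14] excluded $2^{\log^{1-o(1)}n}$ unless P = NP. Logarithmic factors are achievable for the subclass of key Horn functions [BB+22]. For the general problem, as far as we know, the right exponent of $n$ could have been anywhere between 0 and 1.

We prove that it is 1. For every $\varepsilon>0$, it is NP-hard to distinguish formulas that can be written with $n^{1+\varepsilon}$ terms from formulas that need $n^{2-\varepsilon}$ terms (Theorem 7). This holds when every term has at most three literals, exactly one of them negated. Consequently the known algorithms have the optimal exponent, whether the factor is measured in the number of variables, in the optimum, or in the number of input terms. For learning, one negation per term raises the achievable hypothesis size from $k$ to essentially $k^2$ (Theorem 9).

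The construction also gives the factor $N^{1-\varepsilon}$, on instances of size $N$, for minimum satisfying assignments of monotone circuits and for target set selection. The NP-hardness factors that we know of for these problems are $N^{o(1)}$; see [ABMP01, DS04, Che09]. For target set selection, the factor $N^{1/2-\varepsilon}$ was known under a conjecture on planted dense subgraphs [CNW16].

The proof draws on several earlier ideas. Umans [Uma99] used dispersers to encode a witness as a small set, so that even a much larger set contains few encodings. He obtained polynomial hardness factors, but for monotone properties described by circuits that are not themselves monotone. Marx [Mar13] used a conjunction over perfect hash functions to prove parameterized inapproximability for monotone circuits. Searching a tree of prefixes while keeping each level small is familiar from the study of sparse sets [Mah82]. Our main step is a decoder that carries out such a search in a *monotone circuit of polynomial size*, by storing the candidates in a hash table. A product construction and a feedback loop then make the gap almost as large as the whole instance.

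Section 2 fixes notation and Section 3 recalls the upper bound. Section 4 contains the reduction and its consequences for minimization and learning. Section 5 treats the other problems.

## 2 Definitions

We use Angluin's model of exact learning [Ang88] and the notation of [CGL96]. For disjoint sets of variables $A$ and $C$, $\mathrm{Term}(A,C)$ is the conjunction of the variables in $A$ and the negations of the variables in $C$. We call $A$ its *body*. A $(k,j)$-DNF has at most $k$ terms, each with at most $j$ negations. A *Horn DNF* is a $(k,1)$-DNF for some $k$, and a *Horn equivalence query* is one whose hypothesis is a Horn DNF. We write $\mathrm{size}(f)$ for the least number of terms in a DNF equivalent to $f$, with no restriction on negations.

An assignment is identified with the set of variables that it sets to 1. The term $\mathrm{Term}(A,\{h\})$ is also called the *rule* $A\to h$. A set $X$ is *closed* under a family of rules if $A\subseteq X$ implies $h\in X$ for each of them. Thus the closed sets are exactly the assignments that falsify the disjunction of the rules.

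The *closure* of $S$ is the least closed set containing $S$. It is computed by *forward chaining*: the members of $S$ are active at the start, and each step activates one new variable $h$ for which the body of some rule $A\to h$ is entirely active. A *key* is a set whose closure contains all the variables.

A *monotone circuit* has AND and OR gates of fan-in two, and no constants. A *network* is a finite set of nodes, each of which is the AND or the OR of two other nodes, possibly equal to each other. A network has cycles and no inputs. We regard it as a family of rules: $v=u\wedge u'$ gives $\{u,u'\}\to v$, and $v=u\vee u'$ gives $\{u\}\to v$ and $\{u'\}\to v$. The least size of a key of a network $G$ is denoted by $\kappa(G)$.

For a binary string $x$, let $x[i]$ be its prefix of length $i$, and let
$$P_x(t)=\sum_{i=1}^{|x|}x_it^{i-1}.$$
If $x\ne x'$ have the same length, at most $m$, then $P_x$ and $P_{x'}$ agree on fewer than $m$ points of any field.

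We say that it is NP-hard to *distinguish* two cases if a deterministic polynomial time reduction sends satisfiable 3-CNF formulas to the first case and unsatisfiable ones to the second. Throughout, $0<\varepsilon<1/2$ is an arbitrary constant.

## 3 The Upper Bound

The results in this section are known. We give them in the form that our lower bound matches.

**Lemma 1** *Given two Horn DNF formulas, one can decide in polynomial time whether they are equivalent, and find a counterexample if they are not.*

**Proof.**
It is enough to test whether a term $\mathrm{Term}(A,C)$ implies a Horn DNF $g$. Let $X$ be the closure of $A$ under the rules of $g$. Any assignment that satisfies the term and falsifies $g$ contains $X$, and if there is one then $X$ is one too. So only $X$ has to be checked. $\Box$

We use the following result of [AFP92]. There is a polynomial time algorithm that learns any $(k,1)$-DNF with membership and Horn equivalence queries, without being told $k$, and whose output is a Horn DNF with at most $k$ distinct bodies.

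**Theorem 2** *The class $(k,1)$-DNF is learnable in polynomial time with membership and Horn equivalence queries, with a $(k\cdot\min(k,n),\,1)$-DNF as output.*

**Proof.**
Run that algorithm and consider a body $A$ of its output. If $\mathrm{Term}(A,\emptyset)$ implies the output, replace all the terms with body $A$ by this one term. Otherwise, the closure of $A$ under the rules of the target falsifies the target. For every output rule $A\to h$, this closure must contain $h$, so $h$ occurs negated in the target. There are at most $\min(k,n)$ such variables. $\Box$

By Lemma 1, we can play the teacher for a given Horn DNF. Hence, if the optimum is $k$, Horn minimization can be approximated within $\min(k,n)$. If the input has $M$ terms, keeping the shorter of the input and the output gives the factor $\min(M/k,\,k)\le\sqrt M$.

## 4 Lower Bounds

We first encode strings as small sets, called signatures. We then build a monotone circuit that recovers all the strings whose signatures lie in a set of moderate size. Copies of this circuit form a network whose smallest key is either tiny or very large. Finally, we convert the size of a key into a number of terms.

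### 4.1 Signatures

We need an unbalanced expander. Much stronger constructions exist [GUV09], but a short one is enough here. The device of trying all the ways of cutting a string into blocks comes from work on dispersers [SSZ98].

**Lemma 3** *Fix an integer $r\ge1$. For all integers $m\ge1$ and $B\ge(8rm(m+1))^{r+1}$ there is a map $\mathrm{sig}$, computable in time polynomial in $B$, from binary strings of length at most $m$ to nonempty subsets of $\{1,\dots,B^{r+2}\}$, such that*

1. *$|\mathrm{sig}(x)|\le B^2$, and $\mathrm{sig}(u)\subseteq\mathrm{sig}(x)$ whenever $u$ is a prefix of $x$;*
2. *if $|Y|\le B^r$ and $j\le m$, then at most $|Y|/2$ strings $x$ of length $j$ have $\mathrm{sig}(x)\subseteq Y$.*

**Proof.**
Take a prime $q$ with $4rBm\le q\le 8rBm$. Let $\mathrm{sig}(x)$ consist of all the tuples
$$\bigl(t;\ j_1,P_{x[j_1]}(t);\ \dots;\ j_r,P_{x[j_r]}(t)\bigr),\qquad t\in\mathbb F_q,\quad 0\le j_1,\dots,j_r\le|x|.$$
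There are at most $q^{r+1}(m+1)^r\le B^{r+2}$ possible tuples, and we number them in order. A signature has at most $q(m+1)^r\le B^2$ elements. The statement about prefixes is immediate, so part 1 holds.

For part 2, we claim that every set $X$ of at most $B^r$ strings of equal length satisfies
$$\Bigl|\bigcup_{x\in X}\mathrm{sig}(x)\Bigr|\ \ge\ \frac q2\,|X|\ \ge\ 2|X|.\tag{1}$$
Given the claim, $Y$ cannot contain the signatures of $B^r$ strings of length $j$. So (1) applies to the set of all strings of length $j$ whose signatures lie in $Y$, and part 2 follows.

To prove the claim, define the *weight* of a string $u$ as the number of members of $X$ that have $u$ as a prefix. For $x\in X$ and $0\le i\le r$, let $u_i(x)$ be the shortest prefix of $x$ of weight at most $B^{r-i}$. Then $u_0(x)$ is empty and $u_i(x)$ extends $u_{i-1}(x)$. The prefix $u_r(x)$ has weight 1, so it determines $x$.

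For $1\le i\le r$, an *$i$-rival* of $x$ is a string of the form $u_i(x')$, with $x'\in X$ and $u_{i-1}(x')=u_{i-1}(x)$, that has the same length as $u_i(x)$ but differs from it.

There are fewer than $2B$ such strings. If $u_i(x)=u_{i-1}(x)$, there are none. Otherwise, delete the last bit of each $i$-rival. The resulting strings have equal length, extend $u_{i-1}(x)$, and have weight greater than $B^{r-i}$. Since $u_{i-1}(x)$ has weight at most $B^{r-i+1}$, there are fewer than $B$ of them. Each comes from at most two rivals.

Call a pair $(x,t)\in X\times\mathbb F_q$ *good* if $P_u(t)\ne P_{u_i(x)}(t)$ for every $i$ and every $i$-rival $u$ of $x$. For each $x$, at most $2rBm\le q/2$ values of $t$ fail. Hence there are at least $q|X|/2$ good pairs.

Map a good pair $(x,t)$ to the element of $\mathrm{sig}(x)$ given by $t$ and $j_i=|u_i(x)|$. Suppose that two good pairs have the same image. They share $t$, so write them as $(x,t)$ and $(x',t)$. If $u_{i-1}(x)=u_{i-1}(x')$, then $u_i(x)=u_i(x')$, since otherwise $u_i(x')$ would be an $i$-rival of $x$ with the same value at $t$. By induction $u_r(x)=u_r(x')$, and so $x=x'$. The map is injective, which proves (1). $\Box$

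### 4.2 A Monotone Decoder

**Lemma 4** *Fix $r\ge1$. Let $\varphi$ be a 3-CNF formula with $m$ variables, and let $B$ be an integer that is at least the length of $\varphi$ and at least $(8rm(m+1))^{r+1}$. In time polynomial in $B$ one can build a monotone circuit $\Gamma$, with inputs indexed by $U=\{1,\dots,B^{r+2}\}$, such that*

- *if $\varphi$ is satisfiable, then $\Gamma$ accepts some $Y\subseteq U$ with $|Y|\le B^2$;*
- *if $\varphi$ is unsatisfiable, then $\Gamma$ rejects every $Y\subseteq U$ with $|Y|\le B^r$.*

**Proof.**
Take the signatures of Lemma 3 and a prime $p$ with $m^2B^{2r}<p\le2m^2B^{2r}$. Given $Y$, call a string $x$ *alive* if it is empty or $\mathrm{sig}(x)\subseteq Y$. Prefixes of alive strings are alive.

The circuit imitates the procedure in Figure 1, except that a cell has room for only one string. Strings that fall into the same cell are superimposed. This can only favor acceptance, and when $Y$ is small there is a value of $\tau$ for which it never happens.

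```
procedure Decode(Y)
    for each τ in F_p do
        clear all cells and put the empty string in cell (0,0)
        for j := 1 to m do
            for each string x in a cell (j-1,u), and each bit c, do
                if sig(xc) ⊆ Y then put xc in cell (j, u + c·τ^(j-1))
        if no string in any cell (m,v) satisfies φ then reject
    accept
```

Figure 1: The procedure imitated by $\Gamma$

*Literal wires.* We allow constants for now. A string $x$ of length $j$ is represented by $2j$ *literal wires*, indexed by $(i,e)$ with $1\le i\le j$ and $e\in\{0,1\}$. The wire $(i,e)$ is 1 exactly when $x_i=e$. By De Morgan's laws, a Boolean circuit in $x$ can be converted into a monotone circuit in these wires, with a constant factor increase in size.

For $a\in U$, let $E_{j,a}$ be such a circuit for the predicate "$a\notin\mathrm{sig}(x)$". Let $y_a$ be the input wire for "$a\in Y$", and put
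$$T_j=\bigwedge_{a\in U}(E_{j,a}\vee y_a).$$
This circuit has polynomial size and is monotone in all its wires. When its literal wires represent a string $x$ of length $j\ge1$, it outputs 1 exactly when $x$ is alive.

*The table.* Fix $\tau\in\mathbb F_p$. For $0\le j\le m$ and $v\in\mathbb F_p$, the cell $(j,v)$ consists of a flag $o(j,v)$ and $2j$ literal wires $w(j,v,i,e)$. We set $o(0,0)=1$, and $o(0,v)=0$ for $v\neq0$.

For $j\ge1$ and $c\in\{0,1\}$, write $v_c=v-c\tau^{j-1}$. Apply $T_j$ to the literal wires of cell $(j-1,v_c)$, together with two constants representing $x_j=c$. Let $\pi(j,v,c)$ be the AND of the result and $o(j-1,v_c)$. Define
$$
\begin{aligned}
o(j,v)&=\pi(j,v,0)\vee\pi(j,v,1),\\
w(j,v,j,e)&=\pi(j,v,e),\\
w(j,v,i,e)&=\bigvee_{c\in\{0,1\}}\bigl(\pi(j,v,c)\wedge w(j-1,v_c,i,e)\bigr)\qquad(i<j).
\end{aligned}
$$
Let $\varphi_v$ be $\varphi$ with each literal replaced by the corresponding literal wire of cell $(m,v)$. Using a separate table for each $\tau$, put
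$$\Gamma_\tau=\bigvee_{v\in\mathbb F_p}\bigl(o(m,v)\wedge\varphi_v\bigr),\qquad\Gamma=\bigwedge_{\tau\in\mathbb F_p}\Gamma_\tau.$$
There are $(m+1)p^2$ cells in all, so $\Gamma$ is built in time polynomial in $B$.

*Satisfiable case.* Let $x$ satisfy $\varphi$, let $Y=\mathrm{sig}(x)$, and fix any $\tau$. We claim that, for each $j$, the cell $(j,P_{x[j]}(\tau))$ has its flag and all its wires $(i,x_i)$, $i\le j$, equal to 1.

This holds for $j=0$. Suppose that it holds for $j-1$, and let $v=P_{x[j]}(\tau)$ and $c=x_j$. Then $v_c=P_{x[j-1]}(\tau)$, so the literal wires given to $T_j$ in $\pi(j,v,c)$ dominate the representation of $x[j]$. That string is alive and $T_j$ is monotone. Therefore $\pi(j,v,c)=1$, and the claim holds for $j$.

For $j=m$, the monotonicity of $\varphi_v$ gives $\Gamma_\tau=1$. Hence $\Gamma$ accepts $Y$.

*Unsatisfiable case.* Let $|Y|\le B^r$. By Lemma 3, there are at most $mB^{2r}$ pairs of distinct alive strings of equal length. The two polynomials of each pair agree on fewer than $m$ points. Since $p>m^2B^{2r}$, some $\tau$ separates all the pairs. Fix this $\tau$.

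We claim that every cell $(j,v)$ is *exact*, in the following sense. If some alive $x$ of length $j$ has $P_x(\tau)=v$, then the flag is 1 and the literal wires represent $x$. Otherwise all the wires of the cell are 0.

This holds for $j=0$. Suppose that it holds for $j-1$. Then $\pi(j,v,c)=1$ if and only if cell $(j-1,v_c)$ represents a string $x'$ such that $x'c$ is alive. Since prefixes of alive strings are alive, this happens if and only if some alive string of length $j$ ends in $c$ and has value $v$ at $\tau$. By the choice of $\tau$, at most one alive string of length $j$ has value $v$. If there is one, the three equations copy it into cell $(j,v)$. If there is none, they set the cell to 0. This proves the claim.

Thus every cell $(m,v)$ with flag 1 represents an actual assignment, and that assignment falsifies $\varphi$. So $\Gamma_\tau=0$ and $\Gamma$ rejects $Y$.

*Constants.* Replace the constant 1 by the OR of all the inputs, and the constant 0 by their AND. This changes nothing when $\emptyset\ne Y\ne U$, and the resulting circuit rejects $\emptyset$. Both conclusions are preserved. $\Box$

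### 4.3 Keys

The circuit $\Gamma$ falls short of our needs in three ways. Its size is much larger than its gap. A key may contain internal gates, including the output. Also, a key must activate every node. A product of copies of $\Gamma$ takes care of the first two points, and a second use of Lemma 3 takes care of the third.

**Theorem 5** *Given a network $G$ with $N$ nodes, it is NP-hard to distinguish $\kappa(G)\le N^\varepsilon$ from $\kappa(G)\ge N^{1-\varepsilon}$.*

**Proof.**
Fix $r\ge4$ with $8/(r+5)\le\varepsilon$. There is an integer $d\ge1$, depending only on $r$, such that the circuit of Lemma 4 always has at most $B^d$ gates. Given $\varphi$, choose $B$ of polynomial size that satisfies the hypotheses of Lemma 4 and exceeds a sufficiently large constant. Let $\Gamma$ be the resulting circuit, and put
$$D=B^d,\qquad U=\{1,\dots,B^{r+2}\},\qquad W=\{1,\dots,B^r\}.$$

*The layers.* The network has disjoint sets of distinguished nodes $L_0,\dots,L_d$, where $L_\ell$ is indexed by $W^\ell\times U^{d-\ell}$. In particular, $|L_0|=D^{r+2}$ and $|L_d|=D^r$.

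Let $1\le\ell\le d$, $w\in W^{\ell-1}$ and $u\in U^{d-\ell}$. For each $c\in W$, the node $(w,c,u)$ of $L_\ell$ is the output gate of its own copy of $\Gamma$. Input $a$ of that copy is the node $(w,a,u)$ of $L_{\ell-1}$. We call these $B^r$ copies a *group*. The copies in a group share their inputs, and different groups have disjoint sets of inputs.

*The feedback.* Name the nodes of $L_0$ by distinct strings of length $m'=\lceil(r+2)\log_2D\rceil$. Apply Lemma 3 with $r-2$, $m'$ and $D$ in place of $r$, $m$ and $B$. Its hypothesis holds for large $B$, because $m'=O(\log D)$. We obtain signatures $\mathrm{sig}'$ in a universe of size $D^r$, which we identify with $L_d$. Each node $z\in L_0$ is made the root of its own tree of at most $D^2$ AND nodes, computing the conjunction of the nodes in $\mathrm{sig}'(z)$.

This completes $G$. It is built in polynomial time, and
$$D^{r+2}\ \le\ N\ \le\ D^{r+4}+dD^{r+3}\ \le\ D^{r+5}.$$
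The nodes are partitioned into *blocks*, namely the sets of gates of the copies of $\Gamma$ and of the trees. Each block contains exactly one distinguished node, its output.

*Satisfiable case.* Let $\Gamma$ accept $Y$, with $|Y|\le B^2$, and start from $Y^d\subseteq L_0$. By induction on $\ell$, the closure contains the nodes $W^\ell\times Y^{d-\ell}$ of $L_\ell$. So it contains all of $L_d$, hence all the trees, and hence all of $L_0$. In a monotone circuit every gate is 1 when all the inputs are 1, so the closure contains all the remaining nodes too. Therefore
$$\kappa(G)\le D^2\le N^{2/(r+2)}\le N^\varepsilon.$$

*Unsatisfiable case.* Let $S$ be a key. Let $s_\ell$ be the number of members of $S$ that lie in blocks whose output is in $L_\ell$, so that $\sum_{\ell=0}^d s_\ell=|S|$. Consider any moment of forward chaining from $S$, and let $a_\ell$ be the number of nodes of $L_\ell$ that are active at that moment.

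If a block is disjoint from $S$, then each of its active gates evaluates to 1 when the block is run on its currently active inputs. This follows by induction along the block, since each such gate was activated by one of its own rules.

Now consider a group. If at least $B^r$ of its inputs are active, then it has no more active outputs than active inputs, because it has only $B^r$ outputs. If fewer are active, then $\Gamma$ rejects them, and only the copies that meet $S$ can have an active output. Summing over the groups gives
$$a_\ell\le a_{\ell-1}+s_\ell\qquad(1\le\ell\le d).\tag{2}$$

Similarly, if $z\in L_0$ is active, then either its tree meets $S$ or all of $\mathrm{sig}'(z)$ is active. By part 2 of Lemma 3,
$$a_0\le a_d/2+s_0\qquad\text{provided that }a_d\le D^{r-2}.\tag{3}$$
Adding (2) and (3), we get $a_d\le2|S|$ at every moment when $a_d\le D^{r-2}$.

Suppose that $|S|<D^{r-2}/2$. The number $a_d$ starts at no more than $|S|$, grows by at most one in each step, and ends at $D^r$. So at some moment it equals $D^{r-2}$, and then $D^{r-2}\le2|S|$, a contradiction. Therefore
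$$\kappa(G)\ge D^{r-2}/2\ge D^{r-3}\ge N^{1-8/(r+5)}\ge N^{1-\varepsilon}.\qquad\Box$$

### 4.4 Minimization and Learning

We now force a formula to pay for a key many times. Amplification by repeated source variables is also used in [BDMT10, BG14].

Let $G$ be a network with node set $V$, where $|V|=N$, and let $z_1,\dots,z_N$ be new variables, called *sources*. Let $f_G$ be the disjunction of the rules of $G$ and of all the rules $\{z_i\}\to v$ with $1\le i\le N$ and $v\in V$. This formula has $n=2N$ variables and at most $2N+N^2\le n^2$ terms.

**Lemma 6** *The formula $f_G$ is equivalent to a disjunction of at most $2N+N\kappa(G)$ of its own terms. Moreover, $\mathrm{size}(f_G)\ge N\kappa(G)$.*

**Proof.**
For the first statement, keep the rules of $G$, and keep $\{z_i\}\to v$ only for $v$ in a fixed smallest key. The closed sets do not change.

For the second, let $g$ be any DNF equivalent to $f_G$, and let $\mathrm{Term}(A,C)$ be one of its terms. The closure of $A$ under the rules of $f_G$ falsifies $g$, so it contains some $h\in C$. The rule $A\to h$ is implied by the term. It also implies $f_G$, because a set that contains $A$ and omits $h$ is not closed.

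We may therefore replace each term by such a rule. From now on, every term of $g$ is a rule $A\to h$ with $h$ in the closure of $A$ under $f_G$. No rule of $f_G$ activates a source, so $h\in V$.

Let $g_i$ be the set of rules of $g$ whose body contains $z_i$ and no other source. Let $S_i$ be the set of their right-hand sides, and let $X_i$ be the closure of $S_i$ in $G$. We check that $X_i\cup\{z_i\}$ is closed under each rule $A\to h$ of $g$ with $A\subseteq X_i\cup\{z_i\}$:

1. If $z_i\in A$, then the rule belongs to $g_i$, and $h\in S_i\subseteq X_i$.
2. If $z_i\notin A$, then $A\subseteq V$, and the closure of $A$ under $f_G$ is its closure in $G$. That closure lies in $X_i$, so $h\in X_i$.

Thus $X_i\cup\{z_i\}$ falsifies $g$, and hence $f_G$. This forces $X_i=V$, so $S_i$ is a key and $|g_i|\ge\kappa(G)$. The $N$ sets $g_i$ are disjoint, and the bound follows. $\Box$

**Theorem 7** *Let $f$ be a given DNF with $n$ variables and at most $n^2$ terms, each having at most three literals, exactly one of them negated. It is NP-hard to distinguish the following cases:*

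- *$f$ is equivalent to a disjunction of at most $n^{1+\varepsilon}$ of its own terms;*
- *every DNF equivalent to $f$ has at least $n^{2-\varepsilon}$ terms.*

**Proof.**
Apply Theorem 5 with $\varepsilon/2$, and take $f=f_G$. The reduction can make $N$ exceed any fixed constant. For large $N$ we have $2N+N^{1+\varepsilon/2}\le n^{1+\varepsilon}$ and $N^{2-\varepsilon/2}\ge n^{2-\varepsilon}$. Now use Lemma 6. $\Box$

By complementation, the same statement holds for pure Horn 3-CNF formulas and their clauses. The first three factors in the next result match those of Section 3.

**Corollary 8** *Unless P = NP, no polynomial time algorithm approximates Horn minimization within $n^{1-\varepsilon}$, within $k^{1-\varepsilon}$, or within $M^{1/2-\varepsilon}$. Here $n$ is the number of variables, $k$ is the optimum, and $M$ is the number of input terms. The minimum number of literals cannot be approximated within $n^{1-\varepsilon}$ either.*

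**Proof.**
Use Theorem 7 with $\eta=\varepsilon/4$ in place of $\varepsilon$. In its first case $k\le n^{1+\eta}$, $M\le n^2$, and $3n^{1+\eta}$ literals suffice. Each of the four approximations would then return a formula with at most $3n^{2+2\eta-\varepsilon}=3n^{2-2\eta}$ terms. For large $n$ this is less than $n^{2-\eta}$, which is impossible in the second case. $\Box$

**Theorem 9** *Suppose that an algorithm, given $n$ and $k$, learns $(k,1)$-DNF in time polynomial in $n$ and $k$ with membership and Horn equivalence queries, and outputs a Horn DNF with at most $k\cdot\max(k,n)^{1-\varepsilon}$ terms. Then P = NP. If the algorithm is randomized and succeeds with probability at least $2/3$, then RP = NP.*

**Proof.**
Take an instance $f$ of Theorem 7 with $\eta=\varepsilon/4$ in place of $\varepsilon$, and let $k=\lfloor n^{1+\eta}\rfloor\ge n$. Run the learner up to its time bound. Answer membership queries by evaluating $f$, and equivalence queries by Lemma 1. Accept if the output is a Horn DNF that is equivalent to $f$ and has fewer than $n^{2-\eta}$ terms.

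In the first case of Theorem 7, the target is a $(k,1)$-DNF. A successful run outputs at most $k^{2-\varepsilon}\le n^{2-2\eta}$ terms, so we accept. In the second case no output can make us accept. $\Box$

The theorem places no size restriction on the intermediate hypotheses. Exact identification is essential for these targets. Their terms have at most three literals, so greedy set cover fits any sample of $s$ examples with $O(k\log s)$ terms.

## 5 Applications to Other Problems

Rules can be read as functional dependencies between the attributes of a relation. Finding a smallest key of a relation scheme is NP-hard [LO78], and so is finding an equivalent set of dependencies of least total length [Mai80]. Theorems 5 and 7 show that both problems are NP-hard to approximate within $n^{1-\varepsilon}$, where $n$ is the number of attributes. This holds even if every left-hand side has at most two attributes.

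The next problem asks for a satisfying assignment of a monotone circuit with as few ones as possible [ABMP01, DS04].

**Theorem 10** *Given a monotone circuit with $N$ nodes, counting both inputs and gates, it is NP-hard to distinguish whether it accepts an assignment with at most $N^\varepsilon$ ones or only assignments with at least $N^{1-\varepsilon}$ ones.*

**Proof.**
In the proof of Theorem 5, omit the feedback, take $L_0$ as the set of inputs, and output the conjunction of $L_d$. We still have $D^{r+2}\le N\le D^{r+5}$. In the satisfiable case, the circuit accepts $Y^d$, which has at most $D^2$ elements. In the unsatisfiable case, (2) holds with $s_1=\dots=s_d=0$, so every accepted assignment has at least $D^r$ ones. $\Box$

In *target set selection* we are given an undirected graph with a threshold at each vertex. A vertex becomes active when the number of its active neighbors reaches its threshold. A target set is a set of initially active vertices that eventually activates the whole graph.

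**Theorem 11** *Given a graph with $N$ vertices and thresholds in $\{1,2\}$, it is NP-hard to distinguish whether its smallest target set has at most $N^\varepsilon$ or at least $N^{1-\varepsilon}$ vertices.*

**Proof.**
Take a network $G$ from Theorem 5 with $\varepsilon/2$. Give threshold 2 to its AND nodes and threshold 1 to its OR nodes. Replace each wire, from $u$ to $v$, by a one-way gadget as in [Che09]. The gadget has new vertices $a,b,c$ with thresholds $1,1,2$, and edges $ua$, $ub$, $ac$, $bc$, $cv$. This multiplies the number of vertices by seven.

An active $u$ activates $a$, $b$ and $c$. So any gadget vertex in a target set can be exchanged for its $u$, and it is enough to consider sets of original nodes. Starting from such a set, none of $a,b,c$ becomes active before $u$, since $v$ alone cannot activate $c$. The original nodes are therefore activated exactly according to the rules of $G$, and the smallest target set has size $\kappa(G)$. The factor seven is absorbed for large $N$. $\Box$

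Our circuits have polynomial depth and reuse their gates, so Theorem 10 gives no new bound for monotone formulas. Some depth is necessary, since each fixed depth admits an approximation within $N^{1-\delta}$ for some $\delta>0$ [CMV23]. We leave open whether the exponent 1 also holds for formulas of unrestricted depth.
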